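# Continuity or Monotonicity of Solution Sets: A Dichotomy for Player-by-Player Existence Theorems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This paper studies conditions that are imposed on each player separately and guarantee a pure-strategy Nash equilibrium for any number of players, when strategy sets are cubes and payoffs are continuous. The conditions must ignore the order of opponents and irrelevant opponents, and must admit linear-quadratic payoffs with strategic complements. Among payoffs that are quasi-concave or supermodular in own strategy, which includes all payoffs with one-dimensional strategies, there are exactly two maximal conditions. One is topological, and the other requires nondecreasing best responses along chains. For unrestricted continuous payoffs, every such condition can be enlarged to cover either all quasi-concave payoffs or all supermodular payoffs with increasing differences. A local monotonicity condition adapted from Marx (1993) leads to a maximal one.

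## 1. Introduction.

Most proofs that a game has a pure-strategy Nash equilibrium take one of two routes. The first assumes quasi-concave payoffs (Debreu (1952), Fan (1952), Glicksberg (1952)). The second assumes strategic complementarities (Topkis (1979), Vives (1990), Milgrom and Roberts (1990)). Both hypotheses are checked one player at a time. Both work by restricting the sets $m(t)=\arg\min_x f(t,x)$, where $x$ is a player's strategy, $t$ lists her opponents' strategies, and $-f$ is her payoff.

Marx (1993) asked how far quasi-concavity can be relaxed when payoffs remain continuous. She replaced the strong set order of the lattice approach by a local condition on the derivative of $m$. She obtained equilibria for two players with real strategies, and for more players when the largest best response is Lipschitz. This paper takes up the question behind hers. Which conditions on solution sets guarantee an equilibrium, and is monotonicity one option among many?

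I consider continuous payoffs on cubes. A player-by-player condition must work for any number of players, and it must be unaffected by reordering opponents or adding irrelevant ones. I also require it to admit linear-quadratic payoffs with strategic complements, as both classical hypotheses do. Under these assumptions I prove three results.

First, every such condition can be enlarged to cover either all quasi-concave payoffs or all supermodular payoffs with increasing differences (Theorem 4.2). In the second case, best responses and equilibria have nondecreasing selections along every chain of parameters (Theorem 4.3).

Second, suppose each payoff is quasi-concave or supermodular in own strategy, with no assumption on cross effects. This is automatic when strategies are real numbers. Then there are exactly two maximal conditions, and I describe both (Theorem 5.1). In particular, a condition that tolerates a single jump in a single best response must require monotonicity of every player.

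Third, for arbitrary continuous payoffs, a form of Marx's local condition gives existence in all dimensions without a Lipschitz assumption. The class it leads to cannot be enlarged (Theorems 6.1 and 6.2).

The closest earlier results are sufficient conditions. Smithson (1971) and Che, Kim, and Kojima (2026) weaken the order hypotheses of the lattice approach. Schick, Simon, Spież, and Toruńczyk (2007) work with a topological condition on the graph of a multifunction. Existence results for potential games (Monderer and Shapley (1996)) and aggregative games (Dubey, Haimanko, and Zapechelnyuk (2006)) restrict how the players fit together, as do the conditions of Baye, Tian, and Zhou (1993), so they are not player-by-player results. Converse theorems are known in more special settings: Gul and Stacchetti (1999) for competitive equilibrium, Harks and Klimm (2012) for congestion games, and Neary (2026) for binary network games. I know of no earlier result that derives the division between the two classical approaches from the requirement of existence.

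Section 2 sets up the problem. Section 3 defines the two properties of solution sets and gives examples. Section 4 contains the existence theorem and the dichotomy, and Section 5 the classification. Section 6 treats general payoffs. Proofs not given in the text are in the Appendix.

## 2. The Two Classical Approaches.

Let $I=[0,1]$ and $[z]=\min\{1,\max\{0,z\}\}$. Vectors are ordered coordinatewise, $\mathbf 1=(1,\dots,1)$, and distances use the maximum norm. Following Marx, I let players minimize.

**Definition:** A *response* is a multifunction $m:I^k\rightrightarrows I^d$, with $k\ge0$ and $d\ge1$, that has nonempty values and a closed graph.

The responses are exactly the multifunctions $\arg\min_{x\in I^d}f(t,x)$ with $f$ continuous. To realize a given $m$, let $f$ be the distance to $\operatorname{gph}m$.

**Definition:** A *game over* a class $\mathcal C$ of responses has finitely many players. Player $i$ has a response $m_i:I^{k_i}\rightrightarrows I^{d_i}$ in $\mathcal C$ and chooses $x_i\in I^{d_i}$. Her parameter $t_i(x)$ is a list of $k_i$ distinct coordinates of the other players' strategies. An *equilibrium* is a profile with $x_i\in m_i(t_i(x))$ for all $i$.

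Let $\mathcal L$ be the class of *affine* responses $t\mapsto\{[b+w\cdot t]\}$, where $b\in\mathbf R$ and $w\ge0$. These come from the costs $(x-b-w\cdot t)^2$.

**Definition:** A class $\mathcal C$ of responses is a *domain* if $\mathcal L\subseteq\mathcal C$ and every game over $\mathcal C$ has an equilibrium.

Each condition on payoffs of the kind described in the Introduction determines a domain. An affine player can copy any coordinate. I will therefore let $t_i(x)$ repeat coordinates or include coordinates of $x_i$, with the understanding that copying players are inserted.

In a *parameterized game*, some entries of the $t_i$ are coordinates of an outside parameter $t\in I^k$. Constants are affine, so the equilibrium multifunction of a parameterized game over a domain is itself a response.

By Kakutani's theorem, the convex-valued responses form a domain. By Tarski's theorem, so does the class $\mathcal S$ of responses that have a nondecreasing selection. If $f$ is submodular in $x$ and has decreasing differences, its response belongs to $\mathcal S$ (Topkis (1978)).

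These two domains cannot be merged. Define the *reversal* $\nu$ and the *switch* $\sigma$ by

$$\nu(t)=\{1-t\},\qquad \sigma(t)=\begin{cases}\{0\},&t<1/2\\ \{0,1\},&t=1/2\\ \{1\},&t>1/2.\end{cases}$$

The reversal is convex-valued and the switch is in $\mathcal S$, but the game between them has no equilibrium.

## 3. Two Properties of Solution Sets.

The first property weakens convexity of values. Let $Y=[-1,2]^d$.

**Definition:** A response $m:I^k\rightrightarrows I^d$ is *continuously generated* if there is a continuous $F:I^k\times Y\to Y$ such that $F(t,a)=a$ implies $a\in m(t)$. The class of these responses is $\mathcal B$.

A response with a continuous selection $g$ is continuously generated, with $F(t,a)=g(t)$. The second property weakens membership in $\mathcal S$.

**Definition:** A response $m$ is *chain-monotone* if its restriction to every totally ordered subset of $I^k$ has a nondecreasing selection.

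Selections on different chains need not agree.

**Definition:** A response is *standard* if its values are all convex, or are all closed under joins, or are all closed under meets.

A response is standard whenever $f$ is quasi-convex in $x$ or submodular in $x$. Every response with $d=1$ is standard. The next two theorems describe the two properties more concretely.

**3.1 Theorem:** (a) Every convex-valued response is continuously generated.

(b) If the values of a response $m$ are closed under joins, the following are equivalent:

(i) $m$ is continuously generated;

(ii) there is an equilibrium in every game in which one player has response $m$ and the others have continuous single-valued responses;

(iii) for every continuous path $(\tau,\alpha):I\to I^k\times Y$ with $\alpha(0)=-\mathbf 1$ and $\alpha(1)=2\cdot\mathbf 1$, there are $s$ and $x\in m(\tau(s))$ with $\max_h(x_h-\alpha_h(s))=0$.

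The same holds for values closed under meets, with $\min$ in place of $\max$.

When $d=1$, condition (iii) says that every path from below the graph to above it meets the graph.

**3.2 Theorem:** A response whose values are sublattices is chain-monotone if and only if it has a nondecreasing selection.

**Example 3.1.**

Let $f(t,x)=(t-c(x))^2$, where $c:I\to I$ is continuous, $c(0)=1$, and $c(1)=0$. The graph of $m$ is the curve $t=c(x)$, which may fold back on itself. Set $c(a)=1-a$ outside $I$, and let $F(t,a)$ be the point of $Y$ nearest to $a+c(a)-t$. This shows that $m$ is continuously generated.

**Example 3.2.**

Let $k=d=1$. Suppose $m$ is single-valued except at one interior point, where its value consists of two distinct one-sided limits. A path can pass through the gap, so $m$ is not continuously generated.

**Example 3.3.**

For $t\in I^2$ write $\Delta=t_1-t_2$, and let

$$m(t)=\{x\in I^2\mid x_1+x_2=1,\ \Delta\le x_1\le 1+\Delta\}.$$

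The graph is convex, so $m$ comes from a jointly convex cost. Along a chain, $\Delta$ varies by at most 1. Hence $x_1=\max\{0,\sup\Delta\}$ gives a constant selection on that chain, and $m$ is chain-monotone. However, $m(1,0)=\{(1,0)\}$ and $m(0,1)=\{(0,1)\}$. No element of $m(0,0)$ lies below both points, and no element of $m(1,1)$ lies above both. In particular, $m\notin\mathcal S$.

## 4. Existence of Pure-Strategy Nash Equilibria.

I begin with sufficient conditions.

**4.1 Existence Theorem:** A game has an equilibrium if

(a) every player's response is continuously generated; or

(b) every player's response is standard and chain-monotone.

Part (a) is Brouwer's theorem. Part (b) allows switches to interact with convex players like the one in Example 3.3. Such a game need not satisfy the hypotheses of either Kakutani or Tarski. The proof looks for a fixed point in a space of nondecreasing paths. It uses the contraction that Reny (2011), building on Athey (2001) and McAdams (2003), introduced for monotone strategies in Bayesian games.

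The next theorem is the central result. It makes no assumption on the values of the responses.

**4.2 Dichotomy Theorem:** If $\mathcal C$ is a domain, then $\mathcal C\cup\mathcal B$ is a domain or $\mathcal C\cup\mathcal S$ is a domain. Every maximal domain contains exactly one of $\mathcal B$ and $\mathcal S$.

Here is the idea. Suppose that adding switches to $\mathcal C$ produces one game without an equilibrium, and adding reversals produces another. In the first game, replace each switch by a steep affine response. An equilibrium now exists, so some former switch must be caught on its slope. There a positive combination of variables is held near a constant, and one variable must fall when another rises. This manufactures a reversal, which can be used in the second game.

We cannot know in advance which switch will be caught. The proof prepares one copy of the second game for each possibility and lets the copies share a common sum, a device familiar from hat-guessing puzzles.

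The second alternative in Theorem 4.2 implies monotone comparative statics.

**4.3 Theorem:** Suppose $\mathcal C\cup\mathcal S$ is a domain. Then every response in $\mathcal C$ is chain-monotone. So is the equilibrium multifunction of every parameterized game over $\mathcal C$.

## 5. Quasi-Convex or Submodular Cost Functions.

For standard responses, the necessary and the sufficient conditions meet.

**5.1 Classification Theorem:** A class $\mathcal C\supseteq\mathcal L$ of standard responses is a domain if and only if all of its members are continuously generated or all of its members are chain-monotone. Thus exactly two domains are maximal among domains of standard responses.

Sufficiency is Theorem 4.1. For necessity, apply Theorem 4.2. If $\mathcal C\cup\mathcal B$ is a domain, Theorem 3.1 gives $\mathcal C\subseteq\mathcal B$. If $\mathcal C\cup\mathcal S$ is a domain, Theorem 4.3 applies. The responses $\nu$ and $\sigma$ show that neither class contains the other.

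With real strategies, Theorems 3.1 and 3.2 make the conclusion simple. A condition guarantees equilibrium exactly when it requires of everyone that the graph block every path from below to above, or requires of everyone a nondecreasing selection. The responses in Marx's two-player theorem belong to the second class, and those in her many-player theorem belong to both.

The same argument applies when just one member of the domain is known to be standard.

**5.2 Corollary:** If a domain contains a standard response that is not continuously generated, such as the one in Example 3.2, then all of its members are chain-monotone.

One might expect any two responses from opposite classes to conflict in a small game. The next result shows otherwise.

**5.3 Theorem:** For every $N$ there are responses $p,r:I\rightrightarrows I$ such that $\mathcal L\cup\{p,r\}$ is not a domain, although every game over this class with at most $N$ players of type $p$ has an equilibrium.

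## 6. General Cost Functions.

Chain-monotonicity is not sufficient for nonstandard responses.

**Example 6.1.**

With $\Delta=t_1-t_2$, let $m(t)$ contain $(1,0)$ when $\Delta\ge-1/2$, contain $(0,1)$ when $\Delta\le1/2$, and contain nothing else. Every chain admits a constant selection. If two copying players set $t=(x_2,x_1)$, there is no equilibrium.

Marx's local approach applies to arbitrary values. For $x\in m(t)$, the contingent derivative $Dm_{t|x}(t')$ is the set of $x'$ for which there are $\lambda_n\downarrow0$ and $(t_n',x_n')\to(t',x')$ with $x+\lambda_nx_n'\in m(t+\lambda_nt_n')$. It equals the proto-derivative when the latter exists. Let $e_j$ be the $j$th unit vector.

**Definition:** A response $m$ is *locally monotone* if $Dm_{t|x}(e_j)$ contains a nonnegative vector whenever $t_j<1$ and $x$ is a maximal element of $m(t)$.

Marx's conditions (B3)-(B4) imply local monotonicity, and so do her conditions (C3)-(C4).

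**Definition:** A response $m$ is *upward* if, for all $t\le t'$ and $x\in m(t)$, some $x'\in m(t')$ satisfies $x'\ge x$. Let $\mathcal U$ be the class of responses whose graphs contain the graph of an upward response.

**6.1 Theorem:** Every locally monotone response is upward, and $\mathcal U$ is a domain. Hence every game with locally monotone responses has an equilibrium.

The first assertion uses a standard viability argument (see Aubin and Cellina (1984)). The second is essentially Smithson's (1971) fixed point theorem. Together they extend Marx's Theorems 4.2 and 4.5. The following converse shows that this approach can go no further.

**6.2 Theorem:** If a response $m$ is not in $\mathcal U$, there is a locally monotone response $n$ with finitely many possible strategies in its range such that the two-player game between $m$ and $n$ has no equilibrium. Thus $\mathcal U$ is a maximal domain.

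The response in Example 3.3 is not in $\mathcal U$, so Theorem 4.1(b) is not a special case of Theorem 6.1. I do not classify all maximal domains of nonstandard responses. For these, the general restrictions I prove are Theorems 4.2 and 4.3.

## Appendix

The proofs appear in the order of the statements. The proof of Theorem 4.1 does not use Section 3.

**Proof of Theorem 3.1**

(a) Let $O=(I^k\times Y)\setminus\operatorname{gph}m$. For $(t,a)\in O$, separation gives a vector $v$ with $|v|\le1$ and $v\cdot(x-a)>0$ for all $x\in m(t)$. Since the graph is compact, the same $v$ works in a neighborhood of $(t,a)$. A partition of unity gives a continuous function $v(t,a)$ on $O$ with these properties.

On $O$, let $F(t,a)$ be the Euclidean projection onto $Y$ of

$$a+\operatorname{dist}((t,a),\operatorname{gph}m)\,v(t,a).$$

On the graph, let $F(t,a)=a$. Then $F$ is continuous. A fixed point in $O$ would satisfy $v(t,a)\cdot(y-a)\le0$ for all $y\in Y$, which fails for $y\in m(t)$.

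(b) Theorem 4.1(a) shows that (i) implies (ii).

Suppose a path $(\tau,\alpha)$ violates (iii). Let one player choose $x\in m(t)$, a second choose $t=\tau(s)$, and a third choose

$$s=\big[\,s+\max_h(x_h-\alpha_h(s))\,\big].$$

The maximum is positive at $s=0$ and negative at $s=1$. An equilibrium would therefore have $0<s<1$ and a maximum of zero, which the path excludes. So (ii) implies (iii).

Now assume (iii). Define the compact sets

$$Z_h=\{(t,a)\in I^k\times Y\mid x\le a\text{ and }x_h=a_h\text{ for some }x\in m(t)\},\qquad Z=\bigcup_hZ_h.$$

If $(t,a)$ lies in every $Z_h$, then $a$ is a join of elements of $m(t)$, so $a\in m(t)$.

The set of points with $\min_ha_h=-1$ is connected and misses $Z$. Let $U$ be the component of $(I^k\times Y)\setminus Z$ containing it. Relative to $I^k\times Y$, the set $U$ is open and path-connected, and its boundary lies in $Z$. By (iii), $U$ contains no point with $a=2\cdot\mathbf 1$.

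Put

$$\rho_h(t,a)=\frac{a_h+2}{4}\min\{1,\operatorname{dist}((t,a),Z_h)\},\qquad \rho=\min_h\rho_h.$$

Then $0\le\rho_h\le1$. Moreover $\rho_h=0$ exactly on $Z_h$, and $\rho_h=1$ exactly when $a_h=2$. Let $F_h(t,a)$ be the point of $[-1,2]$ nearest to

$$a_h+2\rho\,\chi_U-\rho_h,$$

where $\chi_U$ is the indicator of $U$. Since $\rho$ vanishes on $Z$, the function $F$ is continuous.

Suppose $F(t,a)=a$. If $(t,a)\in U$, choose $h$ with $\rho_h=\rho>0$. The $h$th increment is positive, so $a_h=2$. Then $\rho=1$, and hence $a=2\cdot\mathbf 1$, a contradiction. Thus $(t,a)\notin U$, and in particular $a_h>-1$ for every $h$. Each increment $-\rho_h$ must then vanish, so $a\in m(t)$. This proves (i).

For values closed under meets, replace $x$ by $\mathbf 1-x$ and $a$ by $\mathbf 1-a$. ‖

**Proof of Theorem 3.2**

One direction is immediate. Suppose $m$ is chain-monotone, and let $\gamma$ be a finite chain with greatest element $t$. The nondecreasing selections on $\gamma$ form a nonempty compact set closed under meets, so there is a least one. Let $a(\gamma)$ be its value at $t$.

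Let $g(t)$ be the supremum of $a(\gamma)$ over all such chains. Since $m(t)$ is compact and closed under joins, $g(t)\in m(t)$. If $t\le t'$, then $a(\gamma\cup\{t'\})\ge a(\gamma)$, and so $g(t')\ge g(t)$. ‖

**Proof of Theorem 4.1**

(a) Let $F_i$ generate $m_i$, and apply $[\cdot]$ to vectors coordinatewise. The map $a\mapsto(F_i([t_i(a)],a_i))_i$ has a fixed point by Brouwer's theorem. There $a_i\in m_i([t_i(a)])\subseteq I^{d_i}$ for all $i$. The truncation therefore has no effect, and $a$ is an equilibrium.

(b) I use the following theorem.

**A.1 Lemma (Eilenberg and Montgomery (1946)):** A multifunction from a nonempty compact convex subset of a Banach space to itself has a fixed point if its graph is closed and its values are nonempty and contractible.

Let $Q_i$ be the set of nondecreasing functions $I\to I^{d_i}$, viewed as a subset of $L^1$. It is convex, and it is compact by Helly's selection theorem. Let $Q=\prod_iQ_i$. For $u\in Q$, define $\Phi(u)=\prod_i\Phi_i(u)$, where

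$$\Phi_i(u)=\{v\in Q_i\mid v(\theta)\in m_i(t_i(u(\theta)))\text{ for almost every }\theta\}.$$

The points $t_i(u(\theta))$ form a chain. Composing $\theta\mapsto t_i(u(\theta))$ with a nondecreasing selection on that chain shows that $\Phi_i(u)\ne\emptyset$. An $L^1$-convergent sequence has a subsequence converging almost everywhere, so $\Phi$ has a closed graph.

If $m_i$ has convex values, then $\Phi_i(u)$ is convex. Suppose instead that its values are closed under joins. Then $\Phi_i(u)$ is compact and closed under pointwise joins, so a maximizer $\bar v$ of $\sum_h\int v_h$ is its greatest element. For $v\in\Phi_i(u)$ and $s\in I$, set

$$H_s(v)(\theta)=\begin{cases}v(\theta),&\theta\le1-s\\ \bar v(\theta),&\theta>1-s.\end{cases}$$

This function is nondecreasing and belongs to $\Phi_i(u)$. Also

$$\|H_s(v)-H_{s'}(v')\|\le\|v-v'\|+|s-s'|.$$

Thus $H$ contracts $\Phi_i(u)$ to $\bar v$. If the values are closed under meets, use the least element on $\theta<s$ instead.

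Each $\Phi(u)$ is therefore contractible, and Lemma A.1 gives $u\in\Phi(u)$. For almost every $\theta$, the profile $u(\theta)$ is an equilibrium. ‖

**Proof of Theorem 4.2**

**A.2 Lemma:** If $\mathcal C$ is a domain, then $\mathcal C\cup\{\nu\}$ or $\mathcal C\cup\{\sigma\}$ is a domain.

**Proof of Lemma A.2:** Suppose not. Take a game $G$ over $\mathcal C\cup\{\sigma\}$ and a game $H$ over $\mathcal C\cup\{\nu\}$, neither having an equilibrium. Let $G$ have $a\ge1$ switches, and let $H$ have $b\ge1$ reversals. Since profiles form a compact set and graphs are closed, there are $\eta,\delta>0$ with the following properties.

(G) There is no profile of $G$ at which all other players respond optimally and each switch, with parameter $w$ and strategy $y$, satisfies either $y=0$ and $w\le\frac12$, or $y=1$ and $w\ge\frac12-\eta$.

(H) There is no profile of $H$ at which all other players respond optimally and each reversal, with parameter $v$ and strategy $z$, satisfies $|z-(1-v)|\le\delta$.

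Take $b$ copies $G_1,\dots,G_b$ of $G$. Take one copy $H_\kappa$ of $H$ for each $\kappa\in\{1,\dots,a\}^b$. Let $w_{ji}$ be the parameter of switch $i$ in $G_j$, and let $v_{\kappa j}$ be the parameter of reversal $j$ in $H_\kappa$. Each of these is a strategy coordinate. Set $M=a^b/\eta$ and

$$E_{ji}=M\left(w_{ji}-\tfrac12\right)+\sum_\kappa v_{\kappa j}.$$

Replace switch $i$ in $G_j$ and reversal $j$ in $H_\kappa$, respectively, by players with the responses

$$y_{ji}=[E_{ji}/\delta],\qquad z_{\kappa j}=[\,1+E_{j\kappa_j}-v_{\kappa j}\,].$$

Both responses belong to $\mathcal L$, because $-v_{\kappa j}$ cancels a term in the sum defining $E_{j\kappa_j}$. The combined game is thus a game over $\mathcal C$. Fix an equilibrium of it.

The sum $\sum_\kappa v_{\kappa j}$ lies in $[0,a^b]$. So if $E_{ji}\le0$, then $y_{ji}=0$ and $w_{ji}\le\frac12$. If $E_{ji}\ge\delta$, then $y_{ji}=1$ and $w_{ji}\ge\frac12-\eta$. By (G), each $G_j$ has a switch, say number $\kappa_j$, with $0<E_{j\kappa_j}<\delta$.

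For this vector $\kappa$, we have $|z_{\kappa j}-(1-v_{\kappa j})|\le\delta$ for every $j$. The profile in $H_\kappa$ contradicts (H). ‖

Say that $\mathcal C$ *simulates* $m:I^k\rightrightarrows I^d$ if the following holds for every $\epsilon>0$. There is a parameterized game over $\mathcal C$, with $d$ designated strategy coordinates called its output, such that $(t,\text{output})$ is within $\epsilon$ of $\operatorname{gph}m$ for every $t\in I^k$ and every equilibrium at $t$.

**A.3 Lemma:** The responses simulated by a domain $\mathcal C$ form a domain containing $\mathcal C$.

**Proof of Lemma A.3:** Each member of $\mathcal C$ simulates itself. In a game over simulated responses, replace each player by a simulating game of accuracy $\epsilon$, using its output in place of her strategy. The result is a game over $\mathcal C$. The outputs $x^\epsilon$ at an equilibrium satisfy

$$\operatorname{dist}\big((t_i(x^\epsilon),x_i^\epsilon),\operatorname{gph}m_i\big)\le\epsilon\quad\text{for all }i.$$

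Any cluster point as $\epsilon\downarrow0$ is an equilibrium of the original game. ‖

**A.4 Lemma:** $\mathcal L\cup\{\nu\}$ simulates every member of $\mathcal B$, and $\mathcal L\cup\{\sigma\}$ simulates every member of $\mathcal S$.

**Proof of Lemma A.4:** With reversals available, players can compute $[b+w\cdot t]$ for coefficients of any sign. They can then compute

$$\min\{u,v\}=[u-[u-v]],\qquad \max\{u,v\}=[v+[u-v]]\qquad(u,v\in I).$$

By the lattice form of the Stone-Weierstrass theorem, the lattice generated by the affine functions is uniformly dense in the continuous functions on a cube. Truncation commutes with $\min$ and $\max$. So every continuous map between unit cubes can be uniformly approximated by the output of a game without feedback.

Let $F$ generate $m$, and write points of $Y$ as $a=3u-\mathbf 1$ with $u\in I^d$. Approximate $(t,u)\mapsto(F(t,3u-\mathbf 1)+\mathbf 1)/3$ within $\eta$, and feed the result back as $u$. Let the final output be $[3u-\mathbf 1]$. Every equilibrium satisfies $|F(t,a)-a|\le3\eta$. For small $\eta$, compactness puts $(t,a)$ within $\epsilon$ of the set where $F(t,a)=a$, and this set lies in $\operatorname{gph}m$. Truncating $a$ does not increase that distance. This proves the first assertion.

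For the second, let $g$ be a nondecreasing selection of $m$, and fix a grid of mesh $1/q$. For each coordinate $h$ and each $l=1,\dots,q$, introduce a switch

$$\beta_{hl}\in\sigma\big([\tfrac12+t_h-l/q]\big).$$

For fixed $h$, these bits are nonincreasing in $l$, since at most one switch is at a tie. They encode the grid point $s$ with $s_h=\sum_l\beta_{hl}/q$, and $|s-t|\le1/q$. For each grid point $c$, the indicator of $s\ge c$ is

$$\chi_c=\Big[1+\sum_{h:\,c_h>0}(\beta_{h,qc_h}-1)\Big].$$

Since $g$ is nondecreasing, the indicator of $g_o(s)\ge l/q$ is

$$\Big[\sum_{c:\,g_o(c)\ge l/q}\chi_c\Big].$$

Let output coordinate $o$ be the average of these indicators over $l=1,\dots,q$. All these computations use affine players. The pair $(t,\text{output})$ is within $1/q$ of $(s,g(s))\in\operatorname{gph}m$. ‖

Lemmas A.2-A.4 show that $\mathcal C\cup\mathcal B$ or $\mathcal C\cup\mathcal S$ is a domain. A maximal domain therefore contains $\mathcal B$ or $\mathcal S$. It cannot contain both, because it cannot contain both $\nu$ and $\sigma$. ‖

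**Proof of Theorem 4.3**

Let $m\in\mathcal C$, let $t^1\le\dots\le t^r$, and fix $\epsilon>0$. Put $E_{r+1}=I^d$. For $j=r,\dots,1$, define the compact sets

$$R_j=m(t^j)\cap E_{j+1},\qquad E_j=\{x\in I^d\mid x\le y+\epsilon\mathbf 1\text{ for some }y\in R_j\}.$$

Suppose $R_1=\emptyset$, so that $E_1=\emptyset$. Let $j(x)$ be the least $j\ge1$ with $x\in E_{j+1}$. Then $x\notin E_{j(x)}$. Each $E_j$ is closed downward, so $g(x)=t^{j(x)}$ is nondecreasing. The closure of its graph defines a response $n\in\mathcal S$.

Let $(t,x)$ be an equilibrium of the game between $n$ and $m$. There are an index $j$ and points $x^l\to x$ with $j(x^l)=j$ and $t=t^j$. Hence $x\in m(t^j)\cap E_{j+1}=R_j$. But then $x^l\in E_j$ for large $l$, a contradiction.

So $R_1\ne\emptyset$. Following the definitions gives points $y^j\in m(t^j)$ with $y^j\le y^{j+1}+\epsilon\mathbf 1$. Letting $\epsilon\downarrow0$ gives a nondecreasing selection on the finite chain. For an arbitrary chain $\gamma$, apply the finite intersection property in the compact space $\prod_{t\in\gamma}m(t)$.

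Finally, the equilibrium multifunction of a parameterized game over $\mathcal C$ is simulated by that game. By Lemma A.3 it belongs to a domain containing $\mathcal S$, so the argument above applies to it. ‖

**Proof of Theorem 5.3**

Fix an integer $q>2N$. Let

$$p(t)=\{x\in I\mid |x+t-1|\ge1/(2q)\},\qquad r(t)=\{r_0(t),\dots,r_{q-1}(t)\},$$

where

$$r_l(t)=\frac{3l+2-[qt-l]}{3q}.$$

The game between $p$ and $\nu$ has no equilibrium, so $p\notin\mathcal B$.

Suppose $g$ is a nondecreasing selection of $r$. I claim that $g(l/q)\ge(3l+2)/(3q)$ for $l=0,\dots,q$. This holds for $l=0$. Suppose it holds for some $l<q$. At $t=(l+1)/q$, the branches $r_0,\dots,r_l$ lie below that bound, and any remaining branch is at least $(3l+5)/(3q)$. This gives the claim for $l+1$. The claim for $l=q$ says that $g(1)>1$, which is impossible. Thus $r$ is not chain-monotone, and by Theorem 5.1 the class is not a domain.

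Now take a game with at most $N$ players of type $p$. For $\theta\in I$, let all players of types $p$ and $r$ play $\theta$, and let the affine players play their least equilibrium given these choices. The resulting profile $x(\theta)$ is nondecreasing in $\theta$.

For a player $i$ of type $p$, put $h_i(\theta)=\theta+t_i(x(\theta))-1$. The $q$ consecutive intervals from $h_i(l/q)$ to $h_i((l+1)/q)$ each have length at least $1/q$. At most two of them meet the open interval $(-1/(2q),1/(2q))$. Since $q>2N$, some $l$ avoids this open interval for all players of type $p$.

Consider the box of profiles between $x(l/q)$ and $x((l+1)/q)$. Every player of type $p$ responds optimally at every point of it. Assign these players the constant $l/q$, assign players of type $r$ the function $r_l$, and keep the affine responses. This defines a continuous map of the box into itself. Its fixed point is an equilibrium. ‖

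**Proof of Theorem 6.1**

Let $m$ be locally monotone and $x\in m(t)$. By changing one coordinate at a time, it suffices to treat $t'=t+\lambda e_j\in I^k$ with $\lambda>0$. Fix $\epsilon>0$ and put $\bar s=\lambda/(1+\epsilon)$. Consider the triples $(s,u,y)$ with

$$0\le s\le\bar s,\qquad y\in m(u),\qquad |u-t-se_j|\le\epsilon s,\qquad y\ge x-\epsilon s\mathbf 1.$$

They form a compact set containing $(0,t,x)$. Choose one with the largest $s$. By raising $y$, we may assume that $y$ is maximal in $m(u)$.

If $s<\bar s$, then $u_j\le t_j+(1+\epsilon)s<1$. Local monotonicity gives points $(u+\lambda_nu_n,\,y+\lambda_ny_n)$ of the graph with $\lambda_n\downarrow0$, $u_n\to e_j$, and $y_n\to y'\ge0$. For large $n$, the triple $(s+\lambda_n,\,u+\lambda_nu_n,\,y+\lambda_ny_n)$ satisfies the displayed conditions, a contradiction. Hence $s=\bar s$. Letting $\epsilon\downarrow0$ gives $x'\in m(t')$ with $x'\ge x$.

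Clearly $\mathcal L\subseteq\mathcal U$. In a game over $\mathcal U$, replace each response by an upward response contained in it. The joint response $B(x)=\prod_im_i(t_i(x))$ is then upward. The set

$$P=\{x\mid y\ge x\text{ for some }y\in B(x)\}$$

is compact and contains $0$. Let $x$ maximize the sum of coordinates on $P$, and take $y\in B(x)$ with $y\ge x$. Since $B$ is upward, $y\in P$. Thus $y=x$, and $x$ is an equilibrium. ‖

**Proof of Theorem 6.2**

Let $T_q\subseteq I^k$ and $X_q\subseteq I^d$ be the grids of mesh $1/q$, and let $\lfloor\cdot\rfloor$ denote rounding down to the grid. Let $\Gamma_q$ be the set of grid pairs within $1/q$ of $\operatorname{gph}m$.

Call $K\subseteq\Gamma_q$ *upward* if, whenever $(t,x)\in K$ and $t\le t'\in T_q$, there is $x'\ge x$ with $(t',x')\in K$. Unions preserve this property, so there is a greatest upward set $K_q$.

**Claim:** For some $q$, the set $K_q$ contains no pair with $t=0$.

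**Proof of Claim:** Otherwise a subsequence of the $K_q$ converges in the Hausdorff metric to a compact set $K\subseteq\operatorname{gph}m$ that contains a pair with $t=0$. Let $(t,x)\in K$ and $t'\ge t$. Choose $(t_q,x_q)\in K_q$ converging to $(t,x)$. There are $x_q'\ge x_q$ with $(t_q\vee\lfloor t'\rfloor,x_q')\in K_q$. A cluster point gives $(t',x')\in K$ with $x'\ge x$. Starting from $t=0$ shows that $K$ has a point over every parameter. So $K$ is the graph of an upward response, contrary to $m\notin\mathcal U$.

Fix such a $q$. For $x\in X_q$, define

$$A(x)=\{t\in T_q\mid\text{there is no }x'\ge x\text{ with }(t,x')\in K_q\}.$$

This set contains $0$ and grows with $x$. Let $G(x)$ be the set of its maximal elements.

If $t\in G(x)$, then $(t,x)\notin\Gamma_q$. Indeed, every grid point $t'\ge t$ other than $t$ lies outside $A(x)$. So if $(t,x)$ were in $\Gamma_q$, the set $K_q\cup\{(t,x)\}$ would be upward. This would give $(t,x)\in K_q$, contrary to $t\in A(x)$.

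Let the graph of $n:I^d\rightrightarrows I^k$ be the closure of $\{(x,t)\mid t\in G(\lfloor x\rfloor)\}$. Its range lies in $T_q$. If $t\in n(x)$, then $t\in G(\hat x)$ for some grid point $\hat x\le x$ with $|x-\hat x|\le1/q$. If also $x\in m(t)$, then $(t,\hat x)\in\Gamma_q$, which is impossible. Thus the game has no equilibrium.

Finally, let $t$ be maximal in $n(x)$, with $\hat x$ as above. Since $A(\hat x)\subseteq A(\lfloor x\rfloor)$, some element of $G(\lfloor x\rfloor)\subseteq n(x)$ lies above $t$. It must equal $t$. If $x_j<1$, then $\lfloor x+se_j\rfloor=\lfloor x\rfloor$ for small $s>0$, so $t\in n(x+se_j)$. Hence $0\in Dn_{x|t}(e_j)$, and $n$ is locally monotone. By Theorem 6.1, $n\in\mathcal U$, so no domain properly contains $\mathcal U$. ‖
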